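# One-Sided Noise under Composition: Sharp Constants for Every Number of Releases

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much independent non-negative noise is needed to make $T$ adaptive releases $(\epsilon,\delta)$-differentially private. Xiao, Wan, Shi and Devadas gave a closed-form noise for one release of sensitivity 1 and treated composition by numerical optimization. Let $L=\log\frac{e^\epsilon-1}{\delta}$. We find the minimum of each moment of the noise, and of its range, up to a factor $1+o(1)$ as $L/(1+\epsilon)\to\infty$, *uniformly in $T$ and in the sensitivity $s$*. The lower bound allows arbitrary noise distributions that vary between rounds.

For $T=o(L\log^2L)$ the minimal mean is $(1+o(1))c_TsL/\epsilon$, where $c_T=\inf_{\theta>0}(1+\theta)\log(1+T/\theta)$. In this range one distribution is asymptotically optimal for all moments, as for a single release. We prove that this property fails once $T=\Omega(L\log^2L)$. Our results also close the gap left by Dagan and Kur for bounded independent noise and remove their unimodality assumption.

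**CCS Concepts:** Security and privacy → Privacy-preserving protocols.

**Keywords:** One-Sided Noise, Differential Privacy, Composition, Complete Mixability

## 1 Introduction

A system that hides a side channel can usually perturb it in only one direction. It can send dummy messages [13] or delay a response, but it cannot drop real messages or finish early. Its noise is therefore *one-sided*, and the mean, higher moments and range of that noise measure the overhead of privacy.

Xiao, Wan, Shi and Devadas [15] ask for the smallest such noise under differential privacy (DP). Their Theorem 1 concerns one release of sensitivity 1. It states that a single truncated geometric distribution minimizes every moment. Deployed systems make many releases, and for this case [15] gives an accounting method and a numerical procedure, without a lower bound.

Three questions remain. What is the optimum for $T$ releases? Which distributions attain it? Does one distribution still serve all moments? We answer all three to leading order for small $\delta$, with no restriction on $T$.

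### 1.1 Our Contributions

**The optimum for every $T$.** Theorem 1 gives one formula for the minimal $k$-th moment and the minimal range. For the mean it reads
$$
(1+o(1))\,\frac s\epsilon\,\inf_{\theta>0}\,(1+\theta)\left[L\log\Big(1+\frac T\theta\Big)+A\sqrt{\frac{TL}{2\theta}}\right],\qquad A\approx2.752 .
$$

**Explicit bounds.** Theorem 2 gives a closed-form noise with Gumbel-type tails and a lower bound for all independent noises. Neither has hidden constants. For fixed $T\ge3$, $s$ and $\epsilon$, they agree up to an additive $O(\log L)$.

**A threshold for simultaneous optimality.** Theorem 3 shows that the all-moments property persists asymptotically exactly when $T=o(L\log^2L)$.

### 1.2 Concrete Results

**Few releases.** Splitting the budget evenly and using truncated Laplace or geometric noise in each round costs $(1+o(1))TsL/\epsilon$ for fixed $T$. The optimum has $c_T$ in place of the factor $T$.

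| $T$ | 1 | 2 | 3 | 10 | 100 | large |
|---|---|---|---|---|---|---|
| $c_T$ | 1 | 2 | 2.75 | 4.56 | 7.46 | $\sim\log T$ |

Budget splitting is thus asymptotically optimal for two releases and for no larger number. For $T=10$, $s=\epsilon=1$ and $\delta=2^{-128}$, Theorem 2 places the minimal mean between 318 and 566. Budget splitting needs about 880.

**Bounded noise.** Fix $\epsilon\le1$. Dagan and Kur [4] obtain i.i.d. noise of range $O(s\sqrt{TL}/\epsilon)$ when $L=O(T/(\log^2T\log^4\log T))$. They rule this out for $L=\omega(T/\log^2T)$ if the density is unimodal, and they expect that assumption to be unnecessary. By Corollary 1(c), for small $\delta$ this range is achievable if and only if $L=O(T/\log^2(1+T))$, with no assumption on the shape of the noise.

## 2 Preliminaries

Logarithms are natural. In round $i=1,\dots,T$, an analyst who has seen the earlier outputs chooses a real function $\mathcal F_i$ of sensitivity at most $s$. That is, $|\mathcal F_i(X)-\mathcal F_i(X')|\le s$ for adjacent datasets $X\sim X'$. The analyst receives $\mathcal F_i(X)+Z_i$.

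**Definition 1 (Admissible Noise).** *Independent non-negative random variables $Z_1,\dots,Z_T$ are admissible if, for every analyst and every $X\sim X'$, the laws $P,P'$ of the two transcripts satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$. Their $k$-cost is $(\frac1T\sum_i\mathbb EZ_i^k)^{1/k}$ for $1\le k<\infty$, and $\max_i\operatorname{ess\,sup}Z_i$ for $k=\infty$. The infimum of the $k$-cost over admissible noises is $\mathrm{OPT}_k$.*

Throughout, $\epsilon>0$ and
$$
L=\log\frac{e^\epsilon-1}{\delta},\qquad D=\sqrt{TL},\qquad W_i=\frac{\epsilon Z_i}{s}.
$$
The DP inequality is equivalent to $P(E)+e^{-L}\le e^\epsilon(P'(E)+e^{-L})$. Apply it to functions that differ by $s$ in every round, and iterate over translates of $E$. For admissible $\mathbf W=(W_1,\dots,W_T)$ this gives the group privacy bound
$$
\Pr(\mathbf W\in E)\le e^h\Pr(\mathbf W\pm h\mathbf 1\in E)+e^{h-L},\qquad h\in\epsilon\mathbb N. \tag{1}
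$$
Our lower bounds use only (1), independence and non-negativity. If all $W_i\le R$, the *reflected* variables $R-W_i$ also have these three properties.

**Remark 1 (Integer Noise).** For integer-valued functions, replacing $Z_i$ by $\lfloor Z_i\rfloor$ is post-processing and increases no cost. For integer $s$, (1) needs only integer-valued functions. Hence our bounds also hold in the discrete model of [15].

The Fisher information of a real random variable $Y$ is
$$
I(Y)=\sup\{(\mathbb E\varphi'(Y))^2:\ \varphi\in C_c^1(\mathbb R),\ \mathbb E\varphi(Y)^2<1\}.
$$

**Proposition 1 ([12, Chapter 4]).** *$I(Y)$ is finite if and only if $Y$ has an absolutely continuous density $p$ with $\int p'^2/p<\infty$. In that case $I(Y)=\int p'^2/p=4\int f'^2>0$, where $f=\sqrt p\in H^1(\mathbb R)$.*

**Proposition 2 (Complete Mixability [14]).** *Let $w$ be a non-increasing probability density on $[0,1]$ with mean $1/K$, where $K\ge2$ is an integer. There are random variables $\xi_1,\dots,\xi_K$, each with density $w$, such that $\sum_i\xi_i=1$ almost surely.*

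## 3 A Lesson from the Tails

This section is motivation only. Say that a noise value $y$ has *depth* $u$ if $\Pr(W_i\le y)=e^{-u}$. Let $g(u)$ be the rate at which depth grows as $y$ decreases. A round at depth $u$ leaks about $\epsilon g(u)$. Outcomes of total depth above $L$ can be charged to $\delta$, so privacy roughly requires
$$
\textstyle\sum_i g(u_i)\le1\quad\text{whenever}\quad\sum_i u_i\le L .
$$
The left tail must reach depth $L$ before it reaches zero, which takes length $\int_0^L du/g(u)$.

Laplace noise has $g=1/T$ and length $TL$. But many rounds cannot all be deep at once, so a deep round can afford a steeper slope. The choice $g(u)=(b+u)/(L+Tb)$ meets the constraint for every $b>0$. With $b=\theta L/T$, its length is $(1+\theta)L\log(1+T/\theta)$.

For large $T$, typical rounds also leak. That leakage is governed by Fisher information and forces a *core* of width of order $\sqrt{TL}$. The tail and the core draw on the same budget, and $\theta$ determines how they share it.

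## 4 Optimal Positive Noise under Composition

### 4.1 The Optimum for Every Number of Releases

For $a\ge0$, $\sigma>0$ and $1\le k<\infty$, define
$$
N_k(a,\sigma)=\inf\{\|a+\sigma Y\|_k:\ Y\ge0,\ I(Y)\le1\},\qquad N_\infty(a,\sigma)=2a+2\pi\sigma .
$$
These functions are homogeneous of degree one. They are non-decreasing and Lipschitz in $a$. Put
$$
\Phi_k(T,L)=\inf_{\theta>0}\,(1+\theta)\,N_k\!\left(L\log\Big(1+\frac T\theta\Big),\sqrt{\frac{TL}{2\theta}}\right). \tag{2}
$$

**Theorem 1 (Optimum for $T$ Releases).** *Fix $k\in[1,\infty]$. As $L/(1+\epsilon)\to\infty$,*
$$
\mathrm{OPT}_k=(1+o(1))\,\frac s\epsilon\,\Phi_k(T,L),
$$
*uniformly over $T\ge1$ and $s>0$. Bounded i.i.d. noise attains this value.*

The proof is in Appendix G. To evaluate (2), call a sequence of parameters $(T,\epsilon,\delta,s)$ a *$\rho$-sequence* if
$$
L/(1+\epsilon)\to\infty\qquad\text{and}\qquad (L\log L)/D\to\rho\in[0,\infty].
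$$
Thus $\rho=\infty$ means $T=o(L\log^2L)$. Let $a_1\approx-2.338$ be the first zero of the Airy function $\mathrm{Ai}$, and set
$$
c_T=\inf_{\theta>0}(1+\theta)\log(1+T/\theta),\qquad A=4(|a_1|/3)^{3/2}.
$$

**Lemma 1 (Constants).**

(a) *$c_1=1$ and $c_2=2$. For $T\ge3$ the infimum is attained and $c_T<T$. Also $c_T\ge\log(1+T)$, and $c_T\sim\log T$ as $T\to\infty$.*

(b) *$N_1(a,\sigma)=a+A\sigma$. The unique minimizer has density proportional to $\mathrm{Ai}(cy+a_1)^2$ on $y>0$, for a constant $c>0$. Moreover $N_2(0,\sigma)=3\sigma$, and $a+A\sigma\le N_k(a,\sigma)\le a+2\pi\sigma$ for finite $k$.*

(c) *Along a $\rho$-sequence with $\rho=\infty$, $\Phi_k\sim c_TL$ for finite $k$, and $\Phi_\infty\sim2c_TL$. If $\rho<\infty$, then*
$$
\Phi_k/D\to\phi_k(\rho):=\inf_{\theta>0}(1+\theta)N_k\big(\rho,(2\theta)^{-1/2}\big).
$$

**Corollary 1.** *Let $L/(1+\epsilon)\to\infty$.*

(a) *If $T=o(L\log^2L)$, then $\mathrm{OPT}_k\sim c_TsL/\epsilon$ for finite $k$, and $\mathrm{OPT}_\infty\sim2c_TsL/\epsilon$.*

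(b) *If $T=\omega(L\log^2L)$, then $\mathrm{OPT}_1$, $\mathrm{OPT}_2$ and $\mathrm{OPT}_\infty$ are asymptotic to $A$, $3$ and $2\pi$ times $s\sqrt{2TL}/\epsilon$, respectively.*

(c) *For all $T$ and $k$, $\mathrm{OPT}_k=\Theta\big(\frac s\epsilon(L\log(1+T)+\sqrt{TL})\big)$, with absolute constants.*

### 4.2 Explicit Noise and an Explicit Lower Bound

Our upper bounds rest on an infinitesimal version of the hybrid Rényi accounting of [15]. As there, the interior of the support and its endpoints are charged separately.

**Lemma 2 (Score Criterion).** *Let $L\ge1$ and $b>0$. Let $Y$ have a density $q$ that is positive and Lipschitz on $[0,R]$ and zero elsewhere. Put $\psi=q'/q$ on $[0,R]$. If*
$$
\mathbb Ee^{\psi(Y)}\le e^b,\qquad \mathbb Ee^{-\psi(Y)}\le e^b,\qquad q(0)+q(R)\le be^{-L}, \tag{3}
$$
*then $T$ independent copies of $\frac s\epsilon(L+Tb)Y$ are admissible.*

The next lemma makes the tail argument of Section 3 rigorous for arbitrary distributions. Complete mixability shows that affine slopes are best possible.

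**Lemma 3 (Tail Length).** *Let $W_1,\dots,W_K\ge0$ and $U_i(y)=-\log\Pr(W_i\le y)$. Suppose that $h>0$ and $B,\Gamma\in\mathbb R$ satisfy, for all $y_1,\dots,y_K$,*
$$
\sum_iU_i(y_i)\le B\quad\Longrightarrow\quad\sum_i\big[U_i(y_i-h)-U_i(y_i)\big]\le\Gamma. \tag{4}
$$
*If $x_1,\dots,x_K$ satisfy $B':=B-\sum_iU_i(x_i)>0$, then $\Gamma>0$ and*
$$
\frac1K\sum_ix_i+h\ge\frac{h\,c_KB'}{\Gamma}.
$$

**Theorem 2 (Finite Parameters).** *Let $L\ge2$.*

(a) *For every integer $1\le K\le T$, both $\mathrm{OPT}_1$ and $\frac12\mathrm{OPT}_\infty$ are at least*
$$
\frac s\epsilon\,c_K\,(L-K-\log L-2\epsilon-3).
$$

(b) *For $b\ge e$, put $\alpha=1-\frac{\log b}b$ and $\ell=\frac1\alpha\log(1+\frac{L+1}b)$. Let $Y$ have density proportional to*
$$
\exp\big(-b\,e^{\alpha|y-\ell|}\big),\qquad 0\le y\le2\ell .
$$
*Then $T$ independent copies of $\frac s\epsilon(L+Tb)Y$ are admissible. Their mean is $\frac s\epsilon(L+Tb)\ell$, and their range is twice that.*

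For fixed $T\ge3$ and $\epsilon$, take $K=T$ and $b=\theta L/T$ with $\theta$ attaining $c_T$. This gives $\mathrm{OPT}_1=\frac s\epsilon(c_TL+O(\log L))$. The example in Section 1.2 uses $K=10$ and $b=12$.

### 4.3 Sharing the Budget between Tails and Core

For large $T$ we insert a core between two Gumbel-type tails. A *profile* is a Lipschitz function $f\ge0$ on an interval $[0,m]$ with $f(0)=f(m)=0$, $\int f^2=1$ and $4\int f'^2<1$.

**Lemma 4 (Core with Tails).** *Fix a profile $f$ and $\alpha\in(0,1)$. For $b>0$ and $L\ge1$, put $\sigma=(2b)^{-1/2}$, $\ell=\alpha^{-1}\log(1+L)$ and $V(z)=e^{\alpha z}-1$. Let $Y$ have density proportional to*
$$
\begin{cases}
\sigma^{-3}e^{-V(\ell-y)},&0\le y\le\ell,\\
\sigma^{-1}\big(f(\tfrac{y-\ell}\sigma)+\sigma^{-1}\big)^2,&\ell\le y\le\ell+\sigma m,\\
\sigma^{-3}e^{-V(y-\ell-\sigma m)},&\ell+\sigma m\le y\le2\ell+\sigma m.
\end{cases}
$$
*Then (3) holds for all sufficiently small $b$. As $b\to0$, $(Y-\ell)/\sigma$ converges to the law with density $f^2$, in distribution and in all absolute moments. Both statements are uniform in $L$.*

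Conversely, every admissible noise obeys the same tradeoff between offset and core width.

**Lemma 5 (Limit Laws).** *Take admissible noises along a $\rho$-sequence with $\rho<\infty$. Suppose the average of the laws of $W_1/D,\dots,W_T/D$ converges weakly to the law of $W$. Then there is a unique $\theta\in(0,1]$ with*
$$
I(W)^{-1/2}=\frac{1+\theta}{\sqrt{2\theta}},
$$
*and this $\theta$ satisfies $\operatorname{ess\,inf}W\ge(1+\theta)\rho$.*

Call a sequence of admissible noises *$k$-optimal* if its $k$-cost is $(1+o(1))\mathrm{OPT}_k$.

**Theorem 3 (Threshold for Simultaneous Optimality).** *Let $L/(1+\epsilon)\to\infty$.*

(a) *If $T=o(L\log^2L)$, one sequence of i.i.d. noises is $k$-optimal for every $k\in[1,\infty]$.*

(b) *If $T=\Omega(L\log^2L)$ and $k\in(1,\infty]$ is fixed, no sequence is both $1$-optimal and $k$-optimal.*

## 5 Additional Related Works

**Single Release.** Truncated Laplace and geometric noises are analyzed in [3, 9]. The optimality proof in [15] bounds the total mass of the points that violate the ratio $e^\epsilon$ by $\delta$. This is stricter than $(\epsilon,\delta)$-DP. For $e^\epsilon=2$ and $\delta=1/5$, their construction is $(\frac15,\frac25,\frac8{35},\frac4{35},\frac2{35})$. The stochastically smaller law $(\frac15,\frac25,\frac3{10},\frac1{10})$, obtained from the recursion of [6], is also DP. We use the standard definition, and our proofs do not rely on [15].

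**Composition.** Convex programs for bounded noise under Rényi-type constraints appear in [11, 15]. Feldman, McMillan and Talwar [8] give upper bounds for one-sided noise with subsampling. The closest work is that of Dagan and Kur [4]. They introduced i.i.d. noise whose tails steepen rapidly. Their Theorem 8.1 follows the tail of a unimodal density to prove an $\Omega(\log(1/\delta)\log T)$ bound on its range. Lemma 3 develops that idea. It gives the sharp constant, needs no shape assumption, and bounds quantiles as well as the range. Ghazi, Kumar and Manurangsi [10] obtain small maximal error with sparse-vector corrections, which fall outside Definition 1.

**Fisher Information.** Choosing noise by minimizing Fisher information, and solving the resulting ground-state problem, are known ideas [1, 2, 7]. That literature includes squared-cosine noise on an interval and Airy noise on the line. Our core follows it. The additions here are the tail term, its exact tradeoff with the core, and matching $(\epsilon,\delta)$ lower bounds.

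## 6 Conclusions and Future Work

We determined the leading-order cost of independent one-sided noise for every number of releases. Theorems 1 and 3 are asymptotic in $L$. They do not identify an exact minimizer at finite parameters, where the bounds of Theorem 2 can still differ noticeably. Second-order terms would narrow that gap. Our lower bounds also use independence, so noise that is correlated across rounds is a separate problem.

## A Proof of Lemma 1 and Corollary 1

**(a)** The function $(1+\theta)\log(1+T/\theta)$ diverges as $\theta\to0$. As $\theta\to\infty$ it equals $T+(T-T^2/2)/\theta+O(\theta^{-2})$. So for $T\ge3$ it has a minimum, which is below $T$. For $T\le2$, the inequality $\log(1+x)\ge2x/(2+x)$ shows that it is at least $T$.

For $\theta\le1$ the function is clearly at least $\log(1+T)$. The same holds for $\theta\ge1$, because $\theta\log(1+T/\theta)$ is increasing. Taking $\theta=1/\log T$ then gives $c_T\sim\log T$.

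**(b)** If $Y\ge0$ and $I(Y)<\infty$, the square root of its density lies in $H_0^1(0,\infty)$ by Proposition 1. For $k=1,2$, the Dirichlet operator $-d^2/dy^2+y^k$ on $(0,\infty)$ has a simple lowest eigenvalue $\lambda_k$. These are $\lambda_1=|a_1|$ and $\lambda_2=3$, with eigenfunctions $\mathrm{Ai}(y+a_1)$ and $ye^{-y^2/2}$. The Rayleigh bound for $tY$ reads
$$
\frac{I(Y)}{4t^2}+t^k\,\mathbb EY^k\ge\lambda_k\qquad(t>0).
$$
For $I(Y)\le1$, minimizing over $t$ gives $\mathbb EY\ge A$ and $\|Y\|_2\ge3$. Equality holds exactly for the ground state rescaled to have $I(Y)=1$.

The lower bound on $N_k$ follows from $N_k\ge N_1$. For the upper bound, use the density $\pi^{-1}\sin^2(y/2)$ on $[0,2\pi]$, which has Fisher information 1.

**(c)** Let $\rho=\infty$. Treating $T\le\sqrt L$ and $T>\sqrt L$ separately shows that $D=o(L\log(1+T))$, so $D=o(c_TL)$. Pass to a subsequence on which $T$ is constant or tends to infinity. By (a), for each $\eta>0$ there is a *fixed* $\theta$ such that eventually
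$$
(1+\theta)\log(1+T/\theta)\le(1+\eta/2)\,c_T. \tag{5}
$$
The claim now follows from (b) and the definition of $N_\infty$.

Let $\rho<\infty$. Then $T/L\to\infty$. For $\theta$ in a compact subset of $(0,\infty)$ we have $\log(1+T/\theta)=\log L+\log(T/L)+O(1)$. Hence $L\log(1+T/\theta)/D\to\rho$ uniformly on that set. The objective in (2) is at least $AD(1+\theta)/\sqrt{2\theta}$, and it is $O(D)$ at $\theta=1$. So only a fixed compact set of $\theta$ matters, and the limit follows. □

Given Theorem 1, Corollary 1(a) is Lemma 1(c). Corollary 1(b) follows from $\phi_k(0)=\sqrt2\,N_k(0,1)$. For Corollary 1(c), use $\mathrm{OPT}_1\le\mathrm{OPT}_k\le\mathrm{OPT}_\infty$ together with
$$
\Phi_1\ge L\log(1+T)+\sqrt2AD,\qquad \Phi_\infty\le4L\log(1+T)+2\sqrt2\pi D. \qquad\square
$$

## B Proof of Lemma 2

Put $\Lambda=L+Tb$. Rescale all outputs by $\epsilon/s$, so that the sensitivity is $\epsilon$ and the noise is $\Lambda Y$.

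For $\zeta>0$, extend $q$ linearly to zero on $[-\zeta,0]$ and $[R,R+\zeta]$, and renormalize. This gives a Lipschitz density $q_\zeta$ on $\mathbb R$. Set $\psi=0$ outside $[0,R]$. Then $q_\zeta'=\psi q_\zeta+r$ almost everywhere, with $\int|r|\le be^{-L}$. By (3), convexity in $v$, and $e^b\ge1$,
$$
\int e^{v\psi}q_\zeta\le e^b\qquad\text{for all }|v|\le1. \tag{6}
$$
It suffices to prove privacy for $q_\zeta$, since the transcript laws converge in total variation as $\zeta\to0$.

Fix $X\sim X'$ and the analyst's random coins. Write $\mathcal F_i(X')-\mathcal F_i(X)=\epsilon v_i$. Here $\mathcal F_i$ and $v_i\in[-1,1]$ depend on the earlier outputs. For $\tau\in[0,1]$, let $P_\tau$ be the law of the transcript
$$
y_i=\mathcal F_i(X)+\tau\epsilon v_i+\Lambda Y_i,\qquad Y_i\ \text{i.i.d. with density }q_\zeta .
$$
At a fixed transcript, the density of $P_\tau$ is a product of $T$ factors that are Lipschitz in $\tau$. Also $q'_\zeta$ is integrable and vanishes almost everywhere on $\{q_\zeta=0\}$. By the product rule and Fubini's theorem, $P_\tau(E)$ is absolutely continuous in $\tau$, and almost everywhere
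$$
\frac d{d\tau}P_\tau(E)=\mathbb E_\tau[\mathbf 1_ES],\qquad S=-\frac\epsilon\Lambda\sum_iv_i\frac{q_\zeta'(Y_i)}{q_\zeta(Y_i)}.
$$

Each $v_i$ is determined by $Y_1,\dots,Y_{i-1}$. Successive conditioning and (6) give $\mathbb E_\tau\exp(-\sum_iv_i\psi(Y_i))\le e^{Tb}$. Since $x_+\le e^x$,
$$
\mathbb E_\tau(S-\epsilon)_+\le\frac\epsilon\Lambda\Big(e^{Tb-\Lambda}+T\!\int|r|\Big)\le\epsilon e^{-L}\,\frac{1+Tb}{L+Tb}\le\epsilon e^{-L}.
$$
Therefore $\frac d{d\tau}P_\tau(E)\le\epsilon(P_\tau(E)+e^{-L})$. Integrating gives $P_1(E)+e^{-L}\le e^\epsilon(P_0(E)+e^{-L})$, which is the DP inequality. □

## C Proof of Lemma 3

For $u\in[0,1]$, define
$$
g_i(u)=\sup\{U_i(y-h)-U_i(y):\ U_i(y)\le U_i(x_i)+B'u\}.
$$
Each $g_i$ is non-negative and non-decreasing. By (4),
$$
\sum_ig_i(u_i)\le\Gamma\qquad\text{whenever }u_i\ge0,\ \sum_iu_i\le1. \tag{7}
$$

**Step 1: walking down one tail.** Fix $i$, and put $t_n=(U_i(x_i-nh)-U_i(x_i))/B'$. This sequence starts at 0 and is non-decreasing. It is eventually infinite because $W_i\ge0$. Let $n_*$ be the first index with $t_{n_*}>1$. Since $t_{n_*-1}$ is finite, $x_i-(n_*-1)h\ge0$.

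For $n<n_*$ we have $g_i(t_n)\ge B'(t_{n+1}-t_n)$. As $g_i$ is non-decreasing, the integral of $1/g_i$ over $[t_n,\min(t_{n+1},1)]$ is at most $1/B'$. These intervals cover $[0,1]$, so
$$
B'\int_0^1\frac{du}{g_i(u)}\le n_*\le\frac{x_i}h+1. \tag{8}
$$
In particular $g_i>0$ almost everywhere, and so $\Gamma>0$. By (8), it remains to show
$$
\sum_i\int_0^1\frac{du}{g_i(u)}\ge\frac{Kc_K}\Gamma. \tag{9}
$$

**Step 2: averaging the constraint.** For $K=1$, (9) follows from $g_1\le\Gamma$. For $K\ge2$ we construct a non-increasing density $w$ on $[0,1]$ with mean $1/K$ and $K(\int\sqrt w)^2=c_K$.

For $K=2$, take $w=1$. For $K\ge3$, let $\theta$ attain $c_K$, and put $C=\theta(\theta+K)$. The first-order condition for $\theta$ is
$$
\frac CK\log\Big(1+\frac K\theta\Big)=1+\theta. \tag{10}
$$
Let $w(u)=C/(\theta+Ku)^2$, which integrates to 1. The left side of (10) equals $\int(\theta+Ku)w(u)\,du$, so $w$ has mean $1/K$. Also by (10),
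$$
K\Big(\int\sqrt w\Big)^2=\frac CK\log^2\Big(1+\frac K\theta\Big)=c_K .
$$

Substitute the variables $\xi_i$ of Proposition 2 into (7) and take expectations. This gives $\sum_i\int g_iw\le\Gamma$. By Cauchy–Schwarz,
$$
Kc_K=\Big(K\!\int\sqrt w\Big)^2\le\Big(\sum_i\int g_iw\Big)\Big(\sum_i\int\frac1{g_i}\Big),
$$
which proves (9). □

## D Proof of Theorem 2

**(a)** Choose any $K$ rounds. Let $h=\epsilon\lceil1/\epsilon\rceil\in[1,1+\epsilon]$ and $B=L-h-\log L$. Apply (1) to the event that $W_i\le y_i$ in all chosen rounds:
$$
e^{-\sum U_i(y_i)}\le e^he^{-\sum U_i(y_i-h)}+e^{h-L}.
$$
If $\sum U_i(y_i)\le B$, the last term is at most $1/L$ times the left side. Since $h+\log\frac L{L-1}\le\frac{hL}{L-1}$, condition (4) holds with $\Gamma=\frac{hL}{L-1}$.

For $\beta\in(0,1)$, let $x_i(\beta)=\inf\{y:\Pr(W_i\le y)\ge\beta\}$. Then $U_i(x_i(\beta))\le\log(1/\beta)$. Lemma 3 and $B'\le L$ give
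$$
\frac1K\sum_ix_i(\beta)\ge c_K\big(B-K\log(1/\beta)-1\big)-h .
$$
This also holds when $B\le K\log(1/\beta)$, because the right side is then negative. Integrate over $\beta$, and use $c_K\ge1$ and $h\le1+\epsilon$:
$$
\frac1K\sum_i\mathbb EW_i\ge c_K(B-K-1)-h\ge c_K(L-K-\log L-2\epsilon-3).
$$
Averaging over the choice of rounds bounds $\mathrm{OPT}_1$. If all $W_i\le R$, the same bound holds for $R-W_i$. Adding the two bounds gives the claim for $\mathrm{OPT}_\infty$.

**(b)** Let $V(z)=b(e^{\alpha z}-1)$, so that $V'=\alpha(b+V)$ and $V(\ell)=L+1$. The density is $q(y)=e^{-V(|y-\ell|)}/(2M)$, where $M=\int_0^\ell e^{-V}$. By convexity, $V((1-\alpha)z)\le(1-\alpha)V(z)$. Hence
$$
\mathbb Ee^{|\psi(Y)|}=\frac{e^{\alpha b}}M\int_0^\ell e^{-(1-\alpha)V(z)}dz\le\frac{e^{\alpha b}}{1-\alpha}=\frac{e^b}{\log b}\le e^b .
$$
Substituting $u=V(z)$ gives
$$
M=\int_0^{L+1}\frac{e^{-u}\,du}{\alpha(b+u)}\ge\frac{1-e^{-1}}{b+1}.
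$$
So $q(0)+q(2\ell)=e^{-L-1}/M\le\frac{b+1}{e-1}e^{-L}\le be^{-L}$. Lemma 2 applies, and $\mathbb EY=\ell$ by symmetry. □

## E Proof of Lemma 4

The displayed function is positive and Lipschitz on its support. Its middle piece has mass $\int_0^m(f+\sigma^{-1})^2$, and each tail has mass $O(\sigma^{-3})$. So the total mass $M$ satisfies $1\le M\le1+O(\sigma^{-1})$. Since $\int_0^\infty z^ke^{-V(z)}dz<\infty$ for every $k$, the convergence claim follows.

At the endpoints, $q(0)+q(R)\le2\sigma^{-3}e^{-L}=4b\sigma^{-1}e^{-L}$. This is at most $be^{-L}$ once $\sigma\ge4$.

Put $\chi(t)=e^t-1-t$, so that $0\le\chi(t)\le e^{|t|}$. Since $\mathbb E\psi(Y)=q(R)-q(0)=0$,
$$
\mathbb Ee^{\pm\psi(Y)}=1+\mathbb E\chi(\pm\psi(Y)).
$$
On the tails $|\psi|=\alpha(1+V)$. They contribute at most
$$
2\sigma^{-3}e^\alpha\int_0^\infty e^{-(1-\alpha)V}=O(\sigma^{-3})=o(b).
$$
On the middle piece, in the variable $z=(y-\ell)/\sigma$, we have $\psi=2f'/(\sigma f+1)$. This is bounded uniformly in $\sigma$. It tends to zero almost everywhere, because $f'=0$ almost everywhere on $\{f=0\}$. Read $\chi(t)/t^2$ as $1/2$ at $t=0$. By dominated convergence, the middle piece contributes
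$$
\frac1{M\sigma^2}\int_0^m4f'^2\,\frac{\chi(\pm\psi)}{\psi^2}\,dz=\Big(4\int f'^2+o(1)\Big)b .
$$
Since $4\int f'^2<1$, we obtain $\mathbb Ee^{\pm\psi(Y)}\le1+b\le e^b$ for small $b$. None of the error bounds depends on $L$. □

## F Proof of Lemma 5

We test the core in almost all rounds and apply Lemma 3 to the remaining few. Note that $L/T\to0$, $L/D\to0$ and $TL/D=D$.

Let $a=\operatorname{ess\,inf}W$. Fix:

- a number $y>a$, and $\beta>0$ with $\Pr(W<y)>2\beta$;
- a function $\varphi\in C_c^1$ with $\mathbb E\varphi(W)^2<1$ and $j:=\mathbb E\varphi'(W)>0$;
- numbers $x\in(0,1)$ and $0<\gamma<(1-x^2)/2$.

By weak convergence, eventually at least $\beta T$ rounds have $\Pr(W_i\le yD)\ge\beta$. Choose a set $J$ of $K=\lfloor L/\log L\rfloor=o(T)$ such rounds. Let $h=\epsilon\lceil\gamma L/\epsilon\rceil$. Since $\epsilon=o(L)$, we have $h\sim\gamma L$.

**Step 1: the core test.** For $t\in\{0,h\}$, define
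$$
G_t=G+\sum_{i\notin J}\Big[\varphi\Big(\frac{W_i+t}D\Big)-\mathbb E\varphi\Big(\frac{W_i}D\Big)\Big].
$$
Here $G$ is an independent centered Gaussian chosen so that $\operatorname{Var}G_0=T$. This is eventually possible because $\mathbb E\varphi(W)^2<1$.

Since $h/D\to0$ and $\varphi'$ is bounded and uniformly continuous,
$$
\operatorname{Var}G_h\sim T,\qquad\mathbb EG_h=\frac{hT}D(j+o(1))=(\gamma j+o(1))D .
$$
Put $\mu_0=0$ and $\mu_h=\gamma j$. The summands are independent and uniformly bounded. Expanding their logarithmic moment generating functions gives, for each real $u$,
$$
\frac1L\log\mathbb Ee^{uLG_t/D}\longrightarrow u\mu_t+\frac{u^2}2 ,
$$
because the third-order remainders total $O(T(L/D)^3)=o(L)$. This limit is finite and differentiable on $\mathbb R$. By the Gärtner–Ellis theorem [5, Theorem 2.3.6], $G_t/D$ satisfies a large deviation principle with speed $L$ and rate $(z-\mu_t)^2/2$. Hence
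$$
p_t:=\Pr(G_t\le-\sqrt2xD)=\exp\Big(-\big(\tfrac12(\sqrt2x+\mu_t)^2+o(1)\big)L\Big). \tag{11}
$$

**Step 2: the remaining budget.** Apply (1), conditionally on $G$, to the event that $G_0\le-\sqrt2xD$ and $W_i\le y_i$ for all $i\in J$. By independence,
$$
p_0\,e^{-\sum_JU_i(y_i)}\le e^hp_h\,e^{-\sum_JU_i(y_i-h)}+e^{h-L}.
$$
Let $B=(1-x^2-2\gamma)L$. If $\sum_JU_i(y_i)\le B$, the left side is at least $e^{-(1-2\gamma+o(1))L}$. This eventually exceeds $2e^{h-L}$, uniformly in the $y_i$. The sum of differences in (4) is then at most $h+\log(2p_h/p_0)$. By (11), condition (4) holds on $J$ with some
$$
\Gamma=h\,(1-\sqrt2xj+o(1)).
$$
Apply Lemma 3 with every $x_i=yD$. It gives $\Gamma>0$ and
$$
\frac\Gamma h\,(yD+h)\ge c_K\big(B-K\log(1/\beta)\big).
$$
Here $c_K\sim\log L$ and $K=o(L)$. Divide by $D$ and pass to the limit. Then let $\gamma\downarrow0$ and $y\downarrow a$. We obtain
$$
\sqrt2xj\le1,\qquad a\,(1-\sqrt2xj)\ge\rho\,(1-x^2).
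$$

**Step 3: optimizing the test.** The supremum of $j$ over $\varphi$ is $\sqrt{I}$, where $I=I(W)>0$. The first inequality gives $2I\le1$. The second gives
$$
a\,(1-x\sqrt{2I})\ge\rho\,(1-x^2)\qquad(0<x<1). \tag{12}
$$
There is a unique $\theta\in(0,1]$ with $\sqrt{2I}=2\sqrt\theta/(1+\theta)$, which is the asserted identity. If $\theta<1$, take $x=\sqrt\theta$ in (12). If $\theta=1$, divide (12) by $1-x$ and let $x\uparrow1$. Both cases give $a\ge(1+\theta)\rho$. □

## G Proof of Theorem 1

Every parameter sequence with $L/(1+\epsilon)\to\infty$ has a subsequence that is a $\rho$-sequence. For uniformity, it therefore suffices to prove the estimate along $\rho$-sequences, passing to further subsequences when needed. All costs below refer to the normalized noises $W_i$. Lemma 1(c) gives the target values.

### G.1 The case $\rho=\infty$

**Lower bound.** Use Theorem 2(a) with $K=\min(T,\lfloor L/\log L\rfloor)$. When $K<T$, both $\log K$ and $\log T$ are asymptotic to $\log L$. So $c_K\sim c_T$ in all cases. The mean, and hence every $k$-cost, is at least $(1-o(1))c_TL$. The range is at least twice this bound.

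**Upper bound.** We claim that for each $\eta>0$ there is eventually an admissible i.i.d. noise with
$$
W_i\le2(1+\eta)c_TL,\qquad\Pr\big(W_i>(1+\eta)c_TL\big)\le\eta. \tag{13}
$$
Letting $\eta\to0$ slowly then gives one sequence that meets the lower bounds for every $k$. To prove the claim, we may assume that $T$ is constant or tends to infinity, and that $T/L$ tends to zero or stays bounded away from zero.

Suppose $T/L\to0$. Take $\theta$ from (5), and use Theorem 2(b) with $b=\theta L/T\to\infty$. Then $\alpha\to1$ and $W_i=(1+\theta)LY$. The midpoint of the support of $W_i$ is $(1+o(1))(1+\theta)L\log(1+T/\theta)$. The density of $|Y-\ell|$ is $e^{-\alpha bz}$ times a non-increasing function, so $\mathbb E|Y-\ell|\le1/(\alpha b)\to0$. Thus $W_i$ lies within $o(L)$ of the midpoint with probability tending to one. This gives (13).

Suppose $T/L$ is bounded away from zero. Then $c_T\sim\log L$. Put $T'=\max(T,\lceil L\log L\rceil)$; noise admissible for $T'$ rounds is admissible for $T$ rounds. Use Lemmas 2 and 4 with $b=\theta L/T'\to0$ and any fixed profile. Each tail of $W_i$ has length $(1+\theta)\alpha^{-1}L\log(1+L)$. The core has length $O(\sqrt{T'L})=o(L\log L)$ and probability tending to one. Taking $\theta$ small and $\alpha$ close to 1 gives (13).

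### G.2 The case $\rho<\infty$

**Upper bound.** Fix $\theta>0$, $\alpha\in(0,1)$ and a profile $f$. Use Lemmas 2 and 4 with $b=\theta L/T\to0$. Then $W_i/D=(1+\theta)LY/D$ converges, with all moments, to
$$
(1+\theta)\big(\rho/\alpha+Y_f/\sqrt{2\theta}\big),
$$
where $Y_f$ has density $f^2$. Its range converges to $(1+\theta)(2\rho/\alpha+m/\sqrt{2\theta})$.

For $k=\infty$, take $f(z)=\sqrt{2/m}\,\sin(\pi z/m)$ and let $m\downarrow2\pi$.

For finite $k$, profiles approach the infimum defining $N_k$. Indeed, let $f_0\in H_0^1(0,\infty)$ be the square root of the density of a competitor with finite $k$-th moment. Cut it off far from the origin, translate it slightly to the right, and mollify. This approximates $f_0$ by non-negative functions in $C_c^\infty(0,\infty)$, in the norm $(\int f'^2+\int(1+y^k)f^2)^{1/2}$. Normalizing and dilating by a factor slightly above 1 produces profiles.

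Letting $\alpha\uparrow1$ and optimizing over $\theta$ gives the upper bound $(\phi_k(\rho)+o(1))D$.

**Lower bound.** Take admissible noises whose $k$-cost divided by $D$ converges to some $r<\infty$. The average laws of $W_i/D$ are tight, so we may assume they converge to the law of some $W$. Take $\theta$ from Lemma 5. Put $a=\operatorname{ess\,inf}W$ and $\sigma=(1+\theta)/\sqrt{2\theta}$. Then
$$
W=a+\sigma Y,\qquad Y\ge0,\qquad I(Y)=1,\qquad a\ge(1+\theta)\rho .
$$
For finite $k$, lower semicontinuity of moments and the monotonicity and homogeneity of $N_k$ give
$$
r\ge\|a+\sigma Y\|_k\ge N_k(a,\sigma)\ge\phi_k(\rho). \tag{14}
$$

For $k=\infty$, apply Lemma 5 to the reflected noises as well. Their limit $r-W$ has the same Fisher information as $W$, and hence the same $\theta$. So $W$ is supported in $[(1+\theta)\rho,\ r-(1+\theta)\rho]$. By Wirtinger's inequality, a law on an interval of length $m$ has Fisher information at least $4\pi^2/m^2$. Therefore
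$$
r\ge2(1+\theta)\rho+2\pi\sigma\ge\phi_\infty(\rho).\qquad\square
$$

## H Proof of Theorem 3

Part (a) was proved in Appendix G.1, since the noise in (13) does not depend on $k$.

For (b), suppose a sequence is both $1$-optimal and $k$-optimal. Pass to a $\rho$-sequence, where necessarily $\rho<\infty$, and to a limit $W=a+\sigma Y$ as in Appendix G.2. By $1$-optimality, equality holds in (14) for the first moment. By Lemma 1(b), $Y$ has density $f^2$ with $f(y)$ proportional to $\mathrm{Ai}(cy+a_1)$. So $f>0$ on $(0,\infty)$, and $f''/f$ is a non-constant affine function.

If $k=\infty$, then $k$-optimality makes $W$ bounded. This contradicts $f>0$.

If $1<k<\infty$, equality also holds in (14) for $k$. Thus $f$ minimizes $\int(a+\sigma y)^kf^2$ subject to $\int f^2=1$ and $4\int f'^2=1$. Small perturbations in $C_c^\infty(0,\infty)$ keep $f$ positive. The gradients of the two constraints are multiples of $f$ and $f''$, which are linearly independent. The Lagrange multiplier rule gives constants $\nu_1,\nu_2$ with
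$$
(a+\sigma y)^kf=\nu_1f+\nu_2f''\qquad\text{on }(0,\infty).
$$
Dividing by $f$ shows that $(a+\sigma y)^k$ is affine in $y$. This is false for $k>1$ and $\sigma>0$. □
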